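\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mP}{\mathbf\Omega}
\newcommand{\mSigma}{\mathbf\Sigma}
\newcommand{\mS}{\mathbf S}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bpi}{\bm\pi}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bX}{\bm X}
\newcommand{\bG}{\bm G}
\newcommand{\bV}{\bm V}
\newcommand{\bxi}{\bar\xi}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

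\title[Consistency of elliptical mixture clustering]{A Short Proof and a Correction of the Consistency Theorem for Semiparametric Elliptical Mixture Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mixtures with unknown tails are hard to analyze in high dimensions because the labels, the shape and the radial law are estimated together. Feng and Zhuang (2026) state an error recursion and a consistency rate for a generalized expectation--maximization (GEM) algorithm in this setting. We prove their theorem, as stated, in a few lines, but only because its hypotheses contradict each other. A non-vacuous proof cannot exist: the error of their algorithm exceeds a positive constant for every sample. We then prove the same recursion and rate under hypotheses that can be met. The corrected theorem uses a simplified M-step, a dimension at least proportional to the sample size, and centers separated on the scale of the cluster radius. Its proof needs only a first radial moment and rests on one inequality for the E-step.
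\end{abstract}

\maketitle

\section{Introduction}
High-dimensional data often have heavier tails than a Gaussian mixture allows, and the form of those tails is seldom known. Semiparametric elliptical mixtures leave it unspecified. In class $k$, the observation has density
\[
 |\mP^*|^{1/2}g^*\{(\bm x-\bmu_k^*)^\top\mP^*(\bm x-\bmu_k^*)\},\qquad \bm x\in\R^p,
\]
where the sparse matrix $\mP^*$ and the unknown generator $g^*$ are shared by all classes. \citet{FZ} fit this model by a GEM algorithm that combines a kernel estimate of the generator with Tyler's $M$-estimator, factor-adjusted thresholding (POET) and the graphical lasso; see also \citet[Section~7.4]{Feng}. Their main result, Theorem~3.6, says that each iteration contracts the error up to a statistical term. Its proof, the only one we know, passes through two population maps, an implicit function theorem, and assumed stability and entropy bounds.

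That proof follows the local theory of EM \citep{BWY,CMZ}, which first shows that a population map contracts and then compares it with the sample map. The theory of Lloyd's algorithm takes a more direct route. \citet{KK} and \citet{LZ} control misassigned observations, for all nearby centers at once, by the operator norm of the noise matrix. Our corrected theorem adapts their idea to soft assignments and heavy tails.

Several other ingredients come from work on elliptical models. Responsibilities proportional to the power $-p/2$ of the squared radius appear in \citet{RJP}. Our M-step weights have the form used for $t$ mixtures \citep{PM}, and smoothing transformed radii goes back to \citet{Lieb}. \citet{LF} show that residuals normalized by their Euclidean length suffice for sparse precision estimation in one population. For mixtures, \citet{Teng} study the same semiparametric model without the sparse precision step, and \citet{ZZF} prove exact recovery by spatial medians when the separation dominates the largest noise vector. We do not need exact recovery.

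This paper does three things. First, it proves Theorem~3.6 of \citet{FZ} as stated, by showing that no model satisfies its hypotheses. This proof has no statistical content. Second, it shows that nothing better is possible, because the conclusion is false for their algorithm. In fixed dimension, moreover, no estimator attains their rate uniformly. Third, it gives a short proof of a corrected theorem with the same recursion and rate. The corrected theorem is not their statement: the algorithm, the hypotheses and the range of radii in the metric all change.

Section~\ref{sec:model} recalls their statement and defines the corrected iteration. Section~\ref{sec:theory} contains the results, Section~\ref{sec:conc} discusses their limits, and Appendix~\ref{sec:proofs} gives the proofs.

\section*{Notation}
For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums. The spectral norm of a symmetric matrix is at most $\|\cdot\|_1$. We write $\Pn a_i=n^{-1}\sum_{i=1}^na_i$ and $\mathcal N(\mathbf A)=p\mathbf A/\tr\mathbf A$. The standard normal density is $\phi$, and $\operatorname{clip}_I(y)$ is the point of the interval $I$ nearest to $y$. The symbols $C$, $\lesssim$ and $\asymp$ involve constants that are free of $n$, $p$ and the current iterate.

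\section{Model and Method}\label{sec:model}

\subsection{The mixture and the error metric}
The data are $n$ independent copies of
\[
 \bX=\bmu_Z^*+R\,\mSigma^{*1/2}\bm U,\qquad \mSigma^*=(\mP^*)^{-1},\qquad \tr\mSigma^*=p.
\]
Here $Z$, $R$ and $\bm U$ are independent, $\Prob(Z=k)=\pi_k^*$ for $1\le k\le K$, and $\bm U$ is uniform on the unit sphere. The density of $R^2$ is $c_pu^{p/2-1}g^*(u)$, where $c_p=\pi^{p/2}/\Gamma(p/2)$. Hence $\log(R^2/p)$ has density
\begin{equation}\label{eq:fg}
 f^*(y)=c_pu^{p/2}g^*(u),\qquad u=pe^y.
\end{equation}

For a parameter $z=(\bpi,\bmu_1,\dots,\bmu_K,\mP,g)$, put $\delta_k(\bm x)=(\bm x-\bmu_k)^\top\mP(\bm x-\bmu_k)$, $\ell=\log g$ and $w=-\ell'$. Given an interval $J$ of squared radii, let $d_J(z,z^*)$ be the minimum, over relabelings of the classes, of
\[
 \|\bpi-\bpi^*\|_\infty\vee\max_k\|\bmu_k-\bmu_k^*\|_\infty\vee\|\mP-\mP^*\|_1
 \vee\sup_J|\ell-\ell^*|\vee\sup_{u\in J}(1+u)^{1/2}|w(u)-w^*(u)|.
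\]
Let $s_\Omega\ge1$ be the largest number of nonzero entries in a row of $\mP^*$. For a bandwidth $h$, set
\[
 \gamma_n=\sqrt{\frac{\log p}{n}},\qquad
 \varepsilon_n=h^2+\sqrt{\frac{\log n}{nh}}+s_\Omega\gamma_n .
\]

\subsection{The statement of Feng and Zhuang}
\citet{FZ} use a fixed interval $J=[0,U_0]$. We denote their Assumptions~3.1--3.8 by (F1)--(F8). Under their tuning conditions, their statistical error has order $\varepsilon_n$ and tends to zero. Let $e_t=d_J(z^{(t)},z^*)$ be the error of the $t$th iterate. Their Theorem~3.6 asserts that, under (F1)--(F8), for some $\kappa<1$ and with probability at least $1-Cp^{-c}-Cn^{-c}$,
\begin{equation}\label{eq:claim}
 e_{t+1}\le\kappa e_t+C\varepsilon_n,\qquad
 e_t\le\kappa^te_0+\frac{C\varepsilon_n}{1-\kappa}
\end{equation}
during $T_n\lesssim\log n$ iterations. It concludes that $e_{T_n}$, and with it the error of each block, is $O_P(\varepsilon_n)$ when $T_n\asymp\log(1/\varepsilon_n)$.

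We need the following parts of their hypotheses.
\begin{itemize}[leftmargin=3em]
\item[(F2)] On $[0,U_0]$, the generator $g^*$ is positive, strictly decreasing and $C^2$, and
\begin{equation}\label{eq:F2}
 (1+u)^{1/2}w^*(u)\le M_w,\qquad (1+u)^{3/2}|w^{*\prime}(u)|\le L_w,\qquad \inf_{[0,u_0]}w^*\ge m_w>0.
\end{equation}
Also $\Prob(R^2\le u_0)\ge c_0>0$, and the density of $\log(1+R^2)$ has two bounded derivatives on $[0,\log(1+U_0)]$.
\item[(F3)] For some $r_0>0$, the generator of every $z$ in $\mathcal B=\{z:d_J(z,z^*)\le r_0\}$ obeys \eqref{eq:F2}.
\item[(F7)] The responsibilities $r_k(\bm x;z)=\pi_kg(\delta_k(\bm x))/\sum_l\pi_lg(\delta_l(\bm x))$, $z\in\mathcal B$, form a class whose $L_2(Q)$ entropy at scale $\epsilon$, relative to a bounded envelope, is at most $A_0+v_0\log(1/\epsilon)+C_0\log p$ for every $Q$.
\end{itemize}
We also need one feature of their algorithm. The fitted log-generator, their equation~(2.5), is interpolated from a grid in $[\varepsilon_u,\infty)$, where $\varepsilon_u>0$ is fixed, and is constant to the left of that grid.

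\subsection{A corrected generalized EM algorithm}\label{sec:alg}
When the coordinates of the noise have order one, squared radii have order $p$. We therefore fix $L>0$ and put
\[
 I=[-L,L],\qquad J_p=[pe^{-L},pe^L].
\]
Following \eqref{eq:fg}, each iterate has a working generator
\begin{equation}\label{eq:working}
 g(u)=c_p^{-1}u^{-p/2}f\{\operatorname{clip}_I\log(u/p)\},
\end{equation}
where $f$ is positive and $C^1$ on $I$. The algorithm uses only ratios of values of $g$, so \eqref{eq:working} need not be normalized.

Fix a damping constant $\eta\in(0,1]$ and a penalty $\lambda>0$. One iteration $z\mapsto z^+$ starts from the responsibilities and weights
\[
 \tau_{ik}=r_k(\bX_i;z),\qquad \omega_{ik}=\frac1{1+\|\bX_i-\bmu_k\|_2^2/p},
\]
with $\tau_{ik}=1$ if $\bX_i=\bmu_k$. It then computes
\begin{align*}
 \pi_k^+&=\Pn\tau_{ik},\qquad
 \widetilde\bmu_k=\frac{\Pn\tau_{ik}\omega_{ik}\bX_i}{\Pn\tau_{ik}\omega_{ik}},\\
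 \mS&=\mathcal N\Bigl\{\Pn\sum_k\tau_{ik}\omega_{ik}(\bX_i-\widetilde\bmu_k)(\bX_i-\widetilde\bmu_k)^\top\Bigr\},\\
 \widetilde\mP&=\operatorname*{argmin}_{\mathbf A\succ0}\Bigl\{\tr(\mathbf A\mS)-\log\det\mathbf A+\lambda\sum_{a\ne a'}|A_{aa'}|\Bigr\},\\
 f^+(y)&=\frac1h\,\Pn\sum_k\tau_{ik}\,\phi\Bigl(\frac{y-\log(\|\bX_i-\widetilde\bmu_k\|_2^2/p)}h\Bigr),\qquad y\in I.
\end{align*}
Finally, $\bmu_k^+=(1-\eta)\bmu_k+\eta\widetilde\bmu_k$ and $\mP^+=(1-\eta)\mP+\eta\widetilde\mP$.

The E-step, the mixing update, the graphical lasso and the damping are taken from \citet{FZ}. The M-step uses Euclidean radii. The weights $\omega_{ik}$ replace their estimated score, and $\mS$, a smooth version of their spatial-sign pilot, replaces their Tyler and POET steps.

\section{High-dimensional theory}\label{sec:theory}

\subsection{The original theorem}
The first result settles the statement as it is written.

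\begin{theorem}[The original statement holds vacuously]\label{thm:vac}
No model satisfies both \textup{(F2)} and \textup{(F3)}. Consequently, Theorem~3.6 of \citet{FZ} is true, as are their Corollary~3.7 and Theorem~3.8.
\end{theorem}

One might read (F3) as a restriction on the ball $\mathcal B$. Part (i) below shows that the contradiction then moves to (F7). Part (ii) shows that rewriting (F3) and (F7) cannot help.

\begin{proposition}[Failure of the intended statement]\label{prop:fail}
Suppose \textup{(F2)} holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $K\ge2$, let the centers be distinct, and let $g^*>0$ everywhere. Then \textup{(F7)} fails even if $\mathcal B$ is restricted to generators obeying \eqref{eq:F2} with constants $M_w'>M_w$, $L_w'>L_w$ and $m_w'<m_w$.
\item For every sample, every starting point and every $t\ge1$, the algorithm of \citet{FZ} has
\[
 e_t\ge\tfrac12m_w\min\{\varepsilon_u,u_0,U_0\}>0.
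\]
\end{enumerate}
\end{proposition}

Thus any hypotheses that include (F2) and imply $e_{T_n}\to0$ for that algorithm are unsatisfiable. Part (ii) exploits a numerical cut-off, but there is also an obstruction that applies to every method. The metric contains a derivative of the generator, and derivatives are harder to estimate \citep{Stone}.

\begin{proposition}[Lower bound]\label{prop:lower}
Fix $y_0\in\R$. There is $c>0$ such that, for all large $n$ and all $p\ge2$, one can choose two generators with the following property. If $z_0$ and $z_1$ have these generators and otherwise coincide, and $J$ contains $pe^{y_0}$, then every estimator $\widehat z$ satisfies
\[
 \max_{j=0,1}\Prob_{z_j}\{d_J(\widehat z,z_j)\ge c\,p^{-1/2}n^{-1/5}\}\ge\tfrac14 .
\]
Both generators satisfy Assumption~\ref{ass:rad} below. For fixed $p\ge6$, they also satisfy \textup{(F2)} with constants free of $n$.
\end{proposition}

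For fixed $p$, this excludes a uniform version of the rate $(\log n/n)^{2/5}$ in Corollary~3.7 of \citet{FZ}.

Two further observations explain the changes made in Section~\ref{sec:alg}. First, the original proof takes $z^*$ to be a fixed point of the population map. At $z^*$, however, the Tyler step with fixed ridge $\rho_T\in(0,1)$ and radial floor $\varepsilon_r$ sends $\mSigma^*$ to
\[
 \mathcal N\{(1-\rho_T)a\mSigma^*+\rho_T\mathbf I\},\qquad a=\E\{R^2/(R^2\vee\varepsilon_r)\}.
\]
This equals $\mSigma^*$ only if $\mSigma^*=\mathbf I$. Such a bias is known for regularized Tyler estimators \citep{KCPA}. Second, a fixed interval does not suit a growing dimension. If $u_0<U_0$ in (F2), the substitution $u=(U_0/u_0)v$ and the bound $w^*\le M_w$ give
\[
 1\ge c_p\int_0^{U_0}u^{p/2-1}g^*(u)\,du\ge(U_0/u_0)^{p/2}e^{-M_wU_0}c_0,
\]
so $p$ is bounded.

\subsection{Assumptions for the corrected theorem}
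From now on, $K\ge2$, $M\ge1$ and $\alpha\in(0,1]$ are fixed, and the model may depend on $n$.

\begin{assumption}[Mixture and separation]\label{ass:mix}
The eigenvalues of $\mSigma^*$ lie in $[1/M,M]$. For all $k\ne l$,
\[
 \pi_k^*\ge1/M,\qquad\|\bmu_k^*\|_\infty\le M,\qquad
 (\bmu_k^*-\bmu_l^*)^\top\mP^*(\bmu_k^*-\bmu_l^*)\ge p/M.
\]
\end{assumption}

The distance between centers is thus at least a fixed, possibly small, fraction of the typical cluster radius $\sqrt p$.

\begin{assumption}[Radial law]\label{ass:rad}
We have $\E R\le M\sqrt p$. The density $f^*$ and its first two derivatives are bounded by $M$ on $\R$, and $f^*\ge1/M$ on $I$.
\end{assumption}

This holds, uniformly in $p$, for the multivariate $t_\nu$ law with any $\nu>1$. In that case $\log(R^2/p)$ is the sum of $\log(\nu/\chi_\nu^2)$, whose density is positive with bounded derivatives, and the independent tight sequence $\log(\chi_p^2/p)$.

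\begin{assumption}[Sparse precision]\label{ass:prec}
Let $S$ be the support of $\mP^*$ and let $\mathbf\Gamma=\mSigma^*\otimes\mSigma^*$. Then
\[
 \|\mathbf\Gamma_{S^cS}(\mathbf\Gamma_{SS})^{-1}\|_\infty\le1-\alpha,\qquad
 \|(\mathbf\Gamma_{SS})^{-1}\|_\infty\le M,\qquad\|\mSigma^*\|_1\le M.
\]
\end{assumption}

These are the conditions of \citet{RWRY}; the first two are in (F6). They hold, for example, when $\mSigma^*$ is block diagonal with one fixed block repeated, provided the inverse of that block has no zero entry.

\begin{assumption}[Dimension and tuning]\label{ass:tune}
We have $p\ge n/M$, $s_\Omega\gamma_n\to0$ and $\gamma_n\le h^2\to0$. The penalty is $\lambda=c_\Omega\gamma_n$ for a sufficiently large constant $c_\Omega$.
\end{assumption}

The examples above, with $K=2$, equal weights, centers $\pm(1,\dots,1)^\top$ and $p\asymp n$, show that the four assumptions can hold together. Conditions (F3), (F4), (F5) and (F7) have no counterpart here.

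\subsection{Main recursion and parameter consistency}

\begin{theorem}[Corrected recursion]\label{thm:main}
Suppose Assumptions~\ref{ass:mix}--\ref{ass:tune} hold, and let $\kappa=\max\{1/2,1-\eta\}$. There are constants $r,C>0$ such that, for all large $n$, with probability at least $1-Cn^{-1/4}$ the iteration of Section~\ref{sec:alg} satisfies
\begin{equation}\label{eq:main}
 d_{J_p}(z^+,z^*)\le\kappa\,d_{J_p}(z,z^*)+C\varepsilon_n
\end{equation}
simultaneously for all $z$ with generator \eqref{eq:working} and $d_{J_p}(z,z^*)\le r$. On this event, if $e_0\le r$, then \eqref{eq:claim} holds with $J=J_p$ for all $t\ge0$.
\end{theorem}

The lower bound on $h$ costs nothing in the optimized rate, which is the rate stated by \citet{FZ}.

\begin{corollary}[Consistency rate]\label{cor:rate}
Suppose also that $\Prob(e_0\le r)\to1$ and $T_n\ge\log(1/\varepsilon_n)/\log(1/\kappa)$. Then $e_{T_n}=O_P(\varepsilon_n)$. For $h=(\log n/n)^{1/5}\vee\gamma_n^{1/2}$, this is
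\[
 e_{T_n}=O_P\Bigl\{\Bigl(\frac{\log n}n\Bigr)^{2/5}+s_\Omega\sqrt{\frac{\log p}n}\Bigr\}.
\]
\end{corollary}

The proof rests on the following bound, which holds uniformly near $z^*$:
\[
 \sum_{i=1}^n\frac{1-\tau_{iZ_i}}{(1+R_i/\sqrt p)^2}\le C.
\]
It allows many distant observations to be misassigned, but the M-step depends only weakly on their labels. The Cauchy--Schwarz inequality then reduces the updates to averages of independent variables.

\section{Conclusion}\label{sec:conc}
The consistency theorem of \citet{FZ} has a very short proof as stated, but it gives no guarantee for their algorithm. Its recursion and rate do hold for a simpler iteration when $p\gtrsim n$ and the generator is assessed at squared radii of order $p$. These findings concern the theory and do not bear on their numerical comparisons.

The corrected theorem has clear limits. Like the original, it assumes a good starting point. It excludes Gaussian components, whose log-radii concentrate, and the sparse mean differences used in their main simulations. Proposition~\ref{prop:lower} shows that $p$ must grow at least like $n^{2/5}$, up to logarithms, for the rate $(\log n/n)^{2/5}$ to be attainable in this metric. We do not know whether the recursion holds between that threshold and $p\asymp n$.

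\appendix
\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary lemmas}
These lemmas are used only for Theorem~\ref{thm:main}. Assumptions~\ref{ass:mix}--\ref{ass:tune} are in force and $n$ is large, so that $p^{-1/2}\lesssim n^{-1/2}\le\gamma_n$ and $n^{-1/4}\le h\le1$.

The first lemma is the deterministic graphical-lasso bound of \citet[Lemmas~3--6]{RWRY}.

\begin{lemma}[Graphical lasso]\label{lem:glasso}
There is $c=c(\alpha,M)>0$ with the following property. Suppose $\mS\succeq0$ has positive diagonal, $\|\mS-\mSigma^*\|_{\max}\le\alpha\lambda/8$ and $s_\Omega\lambda\le c$. Then $\widetilde\mP$ is unique, vanishes outside the support of $\mP^*$, and satisfies $\|\widetilde\mP-\mP^*\|_{\max}\le4M\lambda$. Hence $\|\widetilde\mP-\mP^*\|_1\le4Ms_\Omega\lambda$.
\end{lemma}

Write $\bX_i=\bmu^*_{Z_i}+\bV_i$, where
\[
 \bV_i=\xi_i\bG_i,\qquad \xi_i=R_i/\sqrt p,\qquad \bG_i=\sqrt p\,\mSigma^{*1/2}\bm U_i,\qquad \bxi_i=1+\xi_i.
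\]
Then $\E\bG_i\bG_i^\top=\mSigma^*$. The variable $Q_i=\|\bG_i\|_2^2/p$ lies in $[1/M,M]$ and has mean one. Its second moment is $(p^2+2\tr\mSigma^{*2})/\{p(p+2)\}$, so
\begin{equation}\label{eq:Q}
 \E(Q_i-1)^2\le2M^2/p.
\end{equation}
By the triangle inequality,
\begin{equation}\label{eq:radius}
 1+\|\bX_i-\bmu\|_2^2/p\asymp\bxi_i^2\qquad\text{whenever }\|\bmu\|_\infty\le M+1.
\end{equation}
Put $\bbeta_{kl}=\mP(\bmu_k-\bmu_l)$, and let $\bbeta^*_{kl}$ be its value at $z^*$. The following quantities do not depend on the iterate:
\begin{gather*}
 \omega_i(v)=\frac1{1+v+\|\bV_i\|_2^2/p},\qquad
 B_i=1\wedge\Bigl[\bxi_i\Bigl\{p^{-1/2}+\sum_{k,l}\frac{|\ip{\bG_i}{\bbeta_{kl}^*}|}p\Bigr\}\Bigr],\\
 f^\circ(y)=\frac1h\,\Pn\phi\Bigl(\frac{y-\log(\|\bV_i\|_2^2/p)}h\Bigr).
\end{gather*}

\begin{lemma}[Concentration]\label{lem:event}
With probability at least $1-Cn^{-1/4}$, the following hold for all classes $k$, coordinates $a,a'$, and $v\in\{0,1/n,\dots,1\}$.
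\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_i\ip{\bG_i}{\bm b}^2\lesssim p\|\bm b\|_2^2$ for all $\bm b\in\R^p$.
\item $\Pn G_{ia}^2\lesssim1$ and $\Pn G_{ia}^4\lesssim\log p$.
\item The average of $\one\{Z_i=k\}W_i$ is within $C\gamma_n$ of its mean when $W_i$ is $1$, $\omega_i(v)$, $\omega_i(v)V_{ia}$ or $\omega_i(v)V_{ia}V_{ia'}$.
\item $\Pn B_i\lesssim\gamma_n$ and $\Pn\bxi_i\le n^{1/4}$.
\item $\sup_I|f^\circ-f^*|\lesssim\varepsilon_n$ and $\sup_I|(f^\circ)'|\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $\sqrt p\,\bm U_i$ are centered, isotropic and sub-Gaussian with an absolute constant. The matrix with these rows therefore has operator norm at most $C(\sqrt n+\sqrt p)$ with probability at least $1-2e^{-p}$ \citep[Theorems~3.4.6 and~4.6.1]{Ver}. Since $n\le Mp$, this gives (a).

Each $G_{ia}$ is sub-Gaussian, and $\omega_i(v)\lesssim\bxi_i^{-2}$. Hence $G_{ia}^2$, $B_i$ and the summands in (c) have bounded sub-exponential norms. By Bernstein's inequality and a union bound, all $O(np^2)$ averages are within $C\gamma_n$ of their means with probability at least $1-C/p$. With the same probability, $\max_{i,a}G_{ia}^2\lesssim\log p$. This proves (b) and (c). Independence of $\xi_i$ and $\bG_i$, with $\|\bbeta_{kl}^*\|_2\lesssim\sqrt p$, gives $\E B_i\lesssim p^{-1/2}$. This and Markov's inequality for $\Pn\bxi_i$ prove (d).

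The variable $\log(\|\bV_i\|_2^2/p)=\log\xi_i^2+\log Q_i$ has density $\E f^*(\cdot-\log Q_i)$. This density and its first two derivatives are bounded by $M$, and it is within $Cp^{-1/2}$ of $f^*$ by \eqref{eq:Q}. Thus $|\E f^\circ-f^*|\lesssim h^2+p^{-1/2}$ and $|\E(f^\circ)'|\le M$. For $j=0,1$, the summands of $h^j(f^\circ)^{(j)}(y)$ have size and variance $O(1/h)$, and are $O(h^{-2})$-Lipschitz in $y$. Bernstein's inequality on a grid of mesh $1/n$ gives
\[
 h^j\sup_I|(f^\circ)^{(j)}-\E(f^\circ)^{(j)}|\lesssim\sqrt{\log n/(nh)}
\]
with probability at least $1-C/n$. Since $nh^3\ge n^{1/4}$, (e) follows.
\end{proof}

Let $m_i=1-\tau_{iZ_i}$ be the responsibility given to the wrong classes, so that $|\tau_{ik}-\one\{Z_i=k\}|\le m_i$ for every $k$. The classes of $z$ are labeled so as to attain $d_{J_p}(z,z^*)$.

\begin{lemma}[E-step]\label{lem:estep}
There is a constant $r\in(0,1]$ such that, whenever $d_{J_p}(z,z^*)\le r$,
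\begin{equation}\label{eq:pointwise}
 m_i\lesssim\bxi_i^2\Bigl\{\frac1p+\sum_{k,l}\frac{\ip{\bG_i}{\bbeta_{kl}}^2}{p^2}\Bigr\}.
\end{equation}
On the event of Lemma~\ref{lem:event}, it follows that
\begin{equation}\label{eq:key}
 \sum_im_i/\bxi_i^2\lesssim1.
\end{equation}
\end{lemma}

\begin{proof}
For $r\le1/(2M)$, the $\pi_k$, the eigenvalues of $\mP$ and the values of $f$ lie between positive constants. Let $Z_i=k\ne l$. Then
\[
 \delta_l(\bX_i)-\delta_k(\bX_i)=\delta_l(\bmu_k^*)-\delta_k(\bmu_k^*)+2\xi_i\ip{\bG_i}{\bbeta_{kl}}.
\]
We have $\delta_l(\bmu_k^*)\ge p(1/M-r)^2/(2M)$ and $\delta_k(\bmu_k^*)\le2Mr^2p$. For small $r$, their difference is at least $3c_1p$ for a constant $c_1>0$.

If $\xi_i|\ip{\bG_i}{\bbeta_{kl}}|>c_1p$, the right side of \eqref{eq:pointwise} is at least $c_1^2$, and there is nothing to prove. Otherwise $\delta_l(\bX_i)-\delta_k(\bX_i)\ge c_1p$, while $\delta_k(\bX_i)\lesssim p\bxi_i^2$ by \eqref{eq:radius}. Then \eqref{eq:working} and Bernoulli's inequality give, for a constant $c_2>0$,
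\[
 \tau_{il}\lesssim\Bigl\{\frac{\delta_k(\bX_i)}{\delta_l(\bX_i)}\Bigr\}^{p/2}
 \le(1+c_2\bxi_i^{-2})^{-p/2}\le\frac{2\bxi_i^2}{c_2p}.
\]
Summing over $l$ proves \eqref{eq:pointwise}. As $\|\bbeta_{kl}\|_2^2\lesssim p$, Lemma~\ref{lem:event}(a) bounds the sum in \eqref{eq:key} by $C(n/p+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vac} and Propositions~\ref{prop:fail} and~\ref{prop:lower}}
For bounded $\psi$, let $z_\psi$ be $z^*$ with its generator replaced by $a_\psi g^*e^\psi$. The normalizing constant satisfies $|\log a_\psi|\le\sup|\psi|$.

\begin{proof}[Proof of Theorem~\ref{thm:vac}]
Take a smooth $\psi$ supported in $[-1,1]$ with $\psi''(0)=1$, and put $\psi_b(u)=b^{3/2}\psi\{(u-U_0/2)/b\}$. As $b\downarrow0$, we have $d_J(z_{\psi_b},z^*)=O(b^{1/2})$, so $z_{\psi_b}\in\mathcal B$ for small $b$. The score of $z_{\psi_b}$ has derivative $w^{*\prime}(U_0/2)-b^{-1/2}$ at $U_0/2$. This is unbounded, contrary to (F3). The three cited results all assume (F2) and (F3), so they hold vacuously.
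\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
(i) Fix an integer $N>v_0$. Choose $\bm x_1,\dots,\bm x_N$ with $\delta_1^*(\bm x_j)\in(0,U_0)$ such that the $NK$ numbers $\delta_k^*(\bm x_j)$ are distinct. This is possible because each coincidence is a nontrivial polynomial equation. Let $\psi_j$ be smooth with compact support in $(0,U_0)$, equal to one at $\delta_1^*(\bm x_j)$, and zero at the other $NK-1$ numbers. For $\bm a\in\R^N$ near zero, $z_{\sum a_j\psi_j}$ lies in the restricted ball, and
\[
 \operatorname{logit}r_1(\bm x_i;z_{\sum a_j\psi_j})=\operatorname{logit}r_1(\bm x_i;z^*)+a_i,\qquad 1\le i\le N.
\]
The class, restricted to these points, therefore contains an $N$-dimensional box. For $Q$ uniform on the points, its entropy is at least $N\log(1/\epsilon)-O(1)$ as $\epsilon\downarrow0$. This contradicts (F7).

(ii) Let $u=\min\{\varepsilon_u,u_0,U_0\}$. The fitted log-generator has the same value at $0$ and at $u$, whereas $\ell^*(0)-\ell^*(u)\ge m_wu$. Its error at one of these two points is at least $m_wu/2$.
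\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Le Cam's two-point argument. Let $f_0$ be the density \eqref{eq:fg} of the $t_3$ law. Near $y_0$, it lies between positive constants, uniformly in $p$. Take a smooth odd $\psi$ supported in $[-1,1]$ with $\psi'(0)=1$, and set
\[
 f_1(y)=f_0(y)+b^2\psi\{(y-y_0)/b\},\qquad b=c_3n^{-1/5}.
\]
For large $n$, this is a density. The perturbation and its first two derivatives are $O(b^2)$, $O(b)$ and $O(1)$. The $t_3$ law satisfies Assumption~\ref{ass:rad}, and for fixed $p\ge6$ it satisfies (F2) with a strictly positive score. Hence so does the perturbed law, after the constants are relaxed.

Under both models, an observation is the same function of $(Z,\bm U,\log(R^2/p))$. The Kullback--Leibler divergence between the two samples is thus at most $n\int(f_1-f_0)^2/f_0\lesssim nb^5=c_3^5$. For small $c_3$, Pinsker's inequality bounds their total variation distance by $1/2$.

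By \eqref{eq:fg}, the scores are $w_j(u)=\{p/2-(\log f_j)'(y)\}/u$. At $u=pe^{y_0}$,
\[
 (1+u)^{1/2}|w_1(u)-w_0(u)|\ge\frac{b}{u^{1/2}f_0(y_0)}\ge2c\,p^{-1/2}n^{-1/5}
\]
for some $c>0$. The events $\{d_J(\widehat z,z_j)<c\,p^{-1/2}n^{-1/5}\}$, $j=0,1$, are therefore disjoint. The two error probabilities sum to at least $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:event}, whose parts we cite as (a)--(e). The rest of the argument is deterministic. Fix $z$ with $d=d_{J_p}(z,z^*)\le r$.

\emph{Mixing proportions.} In \eqref{eq:pointwise}, split $\bbeta_{kl}$ into $\bbeta^*_{kl}$ and $\bbeta_{kl}-\bbeta^*_{kl}$; the latter has Euclidean norm $O(d\sqrt p)$. Since $m_i\le1$ and $1\wedge x^2\le1\wedge x\le x^{2/3}$ for $x\ge0$,
\[
 m_i\lesssim B_i+\sum_{k,l}\bigl(\bxi_i|\ip{\bG_i}{\bbeta_{kl}-\bbeta_{kl}^*}|/p\bigr)^{2/3}.
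\]
H\"older's inequality with (a) and (d), followed by Young's inequality, gives
\[
 \Pn m_i\le C\gamma_n+C(n^{1/4})^{2/3}(d^2/n)^{1/3}
 =C\gamma_n+Cd^{2/3}(n^{-1/2})^{1/3}\le d/2+C'\gamma_n.
\]
By (c), $\|\bpi^+-\bpi^*\|_\infty\le d/2+C\gamma_n$.

\emph{Weights.} Put $\bm b_k=\bmu_k-\bmu_k^*$. Choose $v_k\in\{0,1/n,\dots,1\}$ within $1/n$ of $\|\bm b_k\|_2^2/p$, and let $\omega_i^\circ=\omega_i(v_{Z_i})$. Part (c) covers the whole grid, so it applies to these values. Expanding the squared radii and using \eqref{eq:radius}, we obtain
\[
 |\omega_{iZ_i}-\omega_i^\circ|\lesssim\bxi_i^{-3}\bigl\{|\ip{\bG_i}{\bm b_{Z_i}}|/p+1/n\bigr\},\qquad
 |\omega_{ik}-\omega_{il}|\lesssim\bxi_i^{-3},\qquad \omega_{ik}\lesssim\bxi_i^{-2}.
\]
By (a), the first bound yields $\sum_i\bxi_i^6(\omega_{iZ_i}-\omega_i^\circ)^2\lesssim1$. By the other two, replacing the responsibilities by the true labels changes $\tau_{ik}\omega_{ik}$ by $O(m_i\bxi_i^{-2})$, and changes $\sum_k\tau_{ik}\omega_{ik}$ by $O(m_i\bxi_i^{-3})$. Since $m_i^2\le m_i$, \eqref{eq:key} now gives
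\begin{equation}\label{eq:weights}
 \sum_i\bxi_i^2\bigl(\tau_{ik}\omega_{ik}-\one\{Z_i=k\}\omega_i^\circ\bigr)^2\lesssim1,\qquad
 \sum_i\bxi_i^4\Bigl(\sum_k\tau_{ik}\omega_{ik}-\omega_i^\circ\Bigr)^2\lesssim1.
\end{equation}

\emph{Centers.} We have $|X_{ia}-\mu^*_{ka}|\lesssim\bxi_i(1+|G_{ia}|)$. The Cauchy--Schwarz inequality, (b) and the first bound in \eqref{eq:weights} give
\[
 \widetilde\mu_{ka}-\mu^*_{ka}
 =\frac{\Pn\one\{Z_i=k\}\omega_i(v_k)V_{ia}+O(n^{-1/2})}{\Pn\one\{Z_i=k\}\omega_i(v_k)+O(n^{-1/2})}.
\]
For each fixed $v\in[0,1]$, symmetry gives $\E\omega_i(v)V_{ia}=0$. Also $\E\omega_i(v)\gtrsim1$, because $\Prob(\xi_i\le2M)\ge1/2$. By (c),
\begin{equation}\label{eq:center}
 \max_k\|\widetilde\bmu_k-\bmu_k^*\|_\infty\lesssim\gamma_n.
\end{equation}

\emph{Precision matrix.} Write $\bX_i-\widetilde\bmu_k=\bV_i+(\bmu_{Z_i}^*-\widetilde\bmu_k)$. The entries of the second vector are $O(\gamma_n)$ if $k=Z_i$, and $O(1)$ otherwise. Before normalization, the $(a,a')$ entry of $\mS$ is therefore
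\[
 \Pn\Bigl(\sum_k\tau_{ik}\omega_{ik}\Bigr)V_{ia}V_{ia'}
 +O\Bigl\{\Pn\frac{\gamma_n+m_i}{\bxi_i}(1+|G_{ia}|+|G_{ia'}|)\Bigr\}.
\]
The remainder is $O(\gamma_n)$ by Cauchy--Schwarz, \eqref{eq:key} and (b). In the main term, replace $\sum_k\tau_{ik}\omega_{ik}$ by $\omega_i^\circ$. By \eqref{eq:weights} and (b), this costs at most $Cn^{-1}(\sum_iG_{ia}^2G_{ia'}^2)^{1/2}\lesssim\gamma_n$.

For fixed $v$, we have $\omega_i(v)V_{ia}V_{ia'}=G_{ia}G_{ia'}\,\xi_i^2/(1+v+\xi_i^2Q_i)$. Replacing $Q_i$ by one changes the last ratio by at most $M|Q_i-1|$. Hence \eqref{eq:Q} gives
\[
 \E\omega_i(v)V_{ia}V_{ia'}=\theta(v)\Sigma^*_{aa'}+O(p^{-1/2}),\qquad
 \theta(v)=\E\frac{\xi_i^2}{1+v+\xi_i^2}.
\]
Here $\theta(v)\asymp1$, because $f^*\ge1/M$ on $I$. By (c), the unnormalized matrix is entrywise within $C\gamma_n$ of $\{\sum_k\pi_k^*\theta(v_k)\}\mSigma^*$. Trace normalization removes the scalar, so $\|\mS-\mSigma^*\|_{\max}\le C\gamma_n$, with $C$ independent of $c_\Omega$. For $c_\Omega\ge8C/\alpha$, Lemma~\ref{lem:glasso} gives
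\begin{equation}\label{eq:prec}
 \|\widetilde\mP-\mP^*\|_1\lesssim s_\Omega\gamma_n.
\end{equation}

\emph{Generator.} For $y\in I$ and $j=0,1$, let $H(u)=h^{-1}\phi^{(j)}\{(y-\log u)/h\}$, with $H(0)=0$. The function $\phi(x)$ and its first two derivatives are $O(e^{-|x|})$. Since $h\le1$,
\[
 |H(u)|\lesssim h^{-1}(1+u)^{-1},\qquad|H'(u)|\lesssim h^{-2}(1+u)^{-2}.
\]
In $f^+$, first replace the responsibilities by the true labels, and then replace $\widetilde\bmu_k$ by $\bmu_k^*$. By \eqref{eq:radius} and \eqref{eq:center},
\begin{align*}
 h^j|(f^+-f^\circ)^{(j)}(y)|
 &\lesssim\frac1h\,\Pn\frac{m_i}{\bxi_i^2}
 +\frac1{h^2}\Bigl\{\gamma_n^2+\sum_k\Pn\frac{|\ip{\bG_i}{\widetilde\bmu_k-\bmu_k^*}|}p\Bigr\}\\
 &\lesssim\frac1{nh}+\frac{\gamma_n^2+\gamma_nn^{-1/2}}{h^2}\lesssim\gamma_n.
\end{align*}
The second line uses \eqref{eq:key}, (a) and $\gamma_n\le h^2$. With (e) and $f^*\ge1/M$, it follows that $|\log f^+-\log f^*|\lesssim\varepsilon_n$ and $|(\log f^+)'|\lesssim1$ on $I$. Thus, for $u=pe^y\in J_p$,
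\begin{align*}
 |\ell^+(u)-\ell^*(u)|&=|\log f^+(y)-\log f^*(y)|\lesssim\varepsilon_n,\\
 (1+u)^{1/2}|w^+(u)-w^*(u)|&=\frac{(1+u)^{1/2}}u\,|(\log f^+-\log f^*)'(y)|\lesssim p^{-1/2}\lesssim\varepsilon_n.
\end{align*}

\emph{Iteration.} By \eqref{eq:center} and \eqref{eq:prec}, the damped centers and precision matrix have error at most $(1-\eta)d+C\varepsilon_n$. Together with the bounds for the other blocks, this proves \eqref{eq:main}. For large $n$, we have $C\varepsilon_n\le(1-\kappa)r$, so the iteration maps the ball of radius $r$ into itself. Induction gives \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The choice of $T_n$ gives $\kappa^{T_n}\le\varepsilon_n$, so the first claim follows from \eqref{eq:claim}. For the stated bandwidth, $h^2\le(\log n/n)^{2/5}+\gamma_n$ and $\{\log n/(nh)\}^{1/2}\le(\log n/n)^{2/5}$.
\end{proof}

\end{document}
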